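\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Convexity of the Parisi functional for L\'evy processes with completely monotone jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the Parisi functional stays convex when the Brownian motion behind it is replaced by a L\'evy process. We consider processes in $\R^d$ whose jump densities are completely monotone and exponentially decaying along rays, and convex initial conditions whose slopes lie in a compact convex set on which the required exponential moments exist. In this class, the functional is convex for all convex initial conditions if and only if it is convex for the linear ones. This is always the case for symmetric jumps and nonnegative order parameters. In particular, if $Y$ has independent Laplace or logistic coordinates and $\phi$ is any convex function, then $m^{-1}\log\e\exp m\phi(Y)$ is convex in $m>0$ wherever it is finite. Two-dimensional examples show that the criterion can fail without complete monotonicity. The proof combines an exact second variation formula with a maximum principle.
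\end{abstract}

\section{Introduction and main results}

The Sherrington-Kirkpatrick model \cite{SK} is the basic mean field model of a spin glass. Its limiting free energy is given by the Parisi formula, proved by Guerra \cite{G} and Talagrand \cite{T}. This formula is a minimization over the set $\mathcal M$ of nonincreasing left-continuous functions $a:[0,1]\to[0,1]$. Up to scaling, its only nonlinear term is the Parisi functional $P_{\phi,x}(a)=F_{\phi,a}(x,1)$, where $\phi=\log\cosh$ and
\begin{align}\label{pde}
\partial_tF_{\phi,a}=\frac12\bigl(\partial_{xx}F_{\phi,a}+a(t)(\partial_xF_{\phi,a})^2\bigr),\qquad F_{\phi,a}(\cdot,0)=\phi.
\end{align}

Panchenko \cite{P} proved that $P_{\phi,x}$ is convex on segments with ordered endpoints. W.-K. Chen \cite{C13} extended this by a maximum principle and conjectured full convexity for every even convex $\phi$. He also singled out the case of constant $a$, which is the convexity of
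\begin{align}\label{one}
m\mapsto\frac1m\log\e\exp m\phi(Y)
\end{align}
for Gaussian $Y$. Auffinger and Chen \cite{AC} then obtained strict convexity for $\log\cosh$ from a stochastic control representation, and their argument for convexity applies to other convex $\phi$ as well. See \cite{JT} for another treatment, \cite{HB} for vector spins, and \cite{CIM,Ho} for concavity in other parametrizations. All of these works concern Gaussian noise. In \cite{C23}, W.-K. Chen proved that \eqref{one} is convex on $\R$ for convex functions of a Gaussian vector, and asked about other random vectors. The extensions recorded there are those in which $\phi(Y)$ can be rewritten as a convex function of a Gaussian vector. For independent Laplace coordinates, this covers the functions $\phi$ that are even in each coordinate separately \cite{PV}. It cannot cover even a nonconstant linear $\phi$, because convex functions of Gaussian vectors have Gaussian lower tails \cite{PV}.

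\smallskip

The recursion that solves \eqref{pde} makes sense for any L\'evy process $X=(X_t)$ in $\R^d$ with enough exponential moments. Put
$$
T_{m,t}f(x)=\frac1m\log\e\exp mf(x+X_t),\qquad T_{0,t}f(x)=\e f(x+X_t).
$$
If $a=m_j$ on $(t_j,t_{j+1}]$ for a partition $(t_j)$ of $[0,1]$, define $F_{\phi,a}(\cdot,0)=\phi$,
\begin{align}\label{rec}
F_{\phi,a}(\cdot,t)=T_{m_j,t-t_j}F_{\phi,a}(\cdot,t_j)\quad\mbox{for }t\in(t_j,t_{j+1}],
\end{align}
and $P_{\phi,x}(a)=F_{\phi,a}(x,1)$. Brownian motion gives back \eqref{pde}. This suggests the following.

\medskip
\noindent{\bf Question.} {\it Is the Parisi functional of a convex $\phi$ still convex when $X$ has jumps?}
\medskip

\noindent
The argument of \cite{AC} uses that a change of measure for Brownian motion is a shift of its path, and this has no counterpart for jumps. We will see that the answer depends on the shape of the jump distribution. We settle the question for the completely monotone jumps defined below, by returning to the maximum principle approach of \cite{C13}.

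\smallskip

Here is the setting. We say that $X$ has \emph{completely monotone jumps} if its L\'evy measure is
\begin{align}\label{cm}
\nu(A)=\int\!\!\int_0^\infty 1_A(yz)e^{-y}\,dy\,\Pi(dz),
\end{align}
where $\Pi$ is a measure on $\R^d$ with compact support $S$, $\Pi(\{0\})=0$ and $\int|z|^2\Pi(dz)<\infty$. The mean $\mu=\e X_1$ and the Gaussian covariance matrix $\Sigma$ are arbitrary. For $d=1$, Bernstein's theorem shows that \eqref{cm} holds exactly when the density of $\nu$ is a completely monotone, exponentially decaying function of $|y|$ on each half-line. Gamma, variance gamma and tempered stable processes are examples. Apart from the decay, this is the class studied in \cite{Ro} for $d=1$ and in \cite{BMS} for general $d$. Whenever $\la\lambda,z\ra<1$ on $S$,
\begin{align}\label{Lam}
\Lambda(\lambda):=\log\e e^{\la\lambda,X_1\ra}=\la\lambda,\mu\ra+\frac12\la\lambda,\Sigma\lambda\ra+\int\frac{\la\lambda,z\ra^2}{1-\la\lambda,z\ra}\,\Pi(dz).
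\end{align}

Let $I\subset\R$ be a compact interval of positive length and let $K\subset\R^d$ be nonempty, compact and convex. We call $(I,K)$ \emph{admissible} if
$$
m\la\lambda,z\ra<1\quad\mbox{for all }m\in I,\ \lambda\in K,\ z\in S.
$$
Let $\mathcal C_K$ be the set of convex functions on $\R^d$ whose subgradients all lie in $K$, and let $\mathcal M_I$ be the set of measurable functions from $[0,1]$ to $I$. Thus $\mathcal M\subset\mathcal M_{[0,1]}$. For admissible $(I,K)$ and $\phi\in\mathcal C_K$, the recursion \eqref{rec} is finite and $P_{\phi,x}$ extends to $\mathcal M_I$ by $L^1$-continuity; see Lemma \ref{approx}. Quotients with denominator $m$ are defined at $m=0$ by continuity.

\begin{theorem}\label{thm1}
Suppose that $X$ has completely monotone jumps and $(I,K)$ is admissible. The following are equivalent.
\begin{itemize}
\item[$(i)$] For every $\lambda\in K$, the function $m\mapsto\Lambda(m\lambda)/m$ is convex on $I$.
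\item[$(ii)$] For every $\phi\in\mathcal C_K$, the map $(x,a)\mapsto P_{\phi,x}(a)$ is convex on $\R^d\times\mathcal M_I$.
\end{itemize}
\end{theorem}

Statement $(i)$ is the case of $(ii)$ in which $\phi$ is linear and $a$ is constant. By \eqref{Lam}, it says that
\begin{align}\label{gam}
\gamma(m,\lambda):=2\int\Bigl(\frac{\la\lambda,z\ra}{1-m\la\lambda,z\ra}\Bigr)^3\Pi(dz)\geq0\quad\mbox{on }I\times K.
\end{align}
This is trivial for $\Pi=0$, which recovers the Brownian case. It also holds in two situations that parallel the even and the nondecreasing cases of \cite{C13}. The first is when $\Pi$ is symmetric and $I\subset[0,\infty)$, as one sees by pairing $z$ with $-z$. No symmetry of $\phi$ is needed here. The second is when $\la\lambda,z\ra\geq0$ on $K\times S$. For constant $a$, the restriction on the slopes can be removed.

\begin{corollary}\label{cor}
Suppose that $X$ has completely monotone jumps with $\Pi$ symmetric. Let $Y=X_1$ and let $\phi:\R^d\to\R$ be convex. If $\e\exp m_0\phi(Y)<\infty$ for some $m_0>0$, then \eqref{one} is convex on $(0,m_0]$. If $\e|\phi(Y)|^3<\infty$, then $\e(\phi(Y)-\e\phi(Y))^3\geq0$.
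\end{corollary}

\begin{example}
The Laplace density $e^{-|y|}/2$ has $\Lambda(\lambda)=-\log(1-\lambda^2)$, which corresponds to $\Pi(dz)=1_{\{|z|\leq1\}}dz/|z|$. The logistic law has $\Lambda(\lambda)=-\sum_{k\geq1}\log(1-\lambda^2/k^2)$, which corresponds to $\Pi(dz)=\lfloor1/|z|\rfloor dz/|z|$. Placing these measures on the coordinate axes, we see that Corollary \ref{cor} applies to vectors with independent Laplace or logistic coordinates in any dimension. For these vectors and $m>0$, it answers the question in \cite[Section 1.4]{C23}. For instance, if $Z$ is the partition function of a finite spin system with such couplings, then $m^{-1}\log\e Z^m$ is convex in the replica number $m>0$ wherever it is finite.
\end{example}

The original reason for studying convexity was the uniqueness of the minimizer. Symmetric jumps give it in a quantitative form.

\begin{theorem}\label{thm2}
Let $d=1$. Suppose that $X$ has completely monotone jumps with $\Pi$ symmetric and nonzero, that $(I,K)$ is admissible with $I\subset[0,\infty)$, and that $\phi\in\mathcal C_K$ is not affine. Then for every $x$ there exists $\delta>0$ such that
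$$
a\mapsto P_{\phi,x}(a)-\delta\int_0^1a(t)^2dt
$$
is convex on $\mathcal M_I$.
\end{theorem}

If $I=[0,1]$, it follows that $P_{\phi,x}(a)-\int_0^1q(t)a(t)dt$ has exactly one minimizer in $\mathcal M$, up to null sets, for every bounded measurable $q$. Indeed, $\mathcal M$ is convex and compact in $L^1$. This covers $\phi=\log\cosh$ when $S\subset(-1,1)$.

\smallskip

Condition \eqref{gam} can fail. If $I$ contains some $m<0$ and $K$ contains a neighborhood of the origin, then adding $\gamma(m,\lambda)$ and $\gamma(m,-\lambda)$ shows that \eqref{gam} forces $\Pi=0$. A change of the order parameter restores convexity.

\begin{theorem}\label{thm3}
Suppose that $X$ has completely monotone jumps and $(I,K)$ is admissible. Let $L\geq0$ satisfy $\la\lambda,z\ra\geq-L$ on $K\times S$ and $1+Lm>0$ on $I$. Then for $\phi\in\mathcal C_K$ and $a\in\mathcal M_I$, the quantity $P_{\phi,x}(a)$ is a jointly convex function of $x$ and $a/(1+La)$.
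\end{theorem}

\begin{example}
Let $\phi$ and $L$ be as in Theorem \ref{thm3} and $Y=X_1$. Take $I=[-s,0]$ with $s>0$ and $Ls<1$. As a function of $m/(1+Lm)$, the quantity in \eqref{one} lies above its tangent at zero. Hence
$$
\log\e e^{-s(\phi(Y)-\e\phi(Y))}\leq\frac{s^2\,\mathrm{Var}\,\phi(Y)}{2(1-Ls)}.
$$
This tangent argument, and the Gaussian case $L=0$, are from \cite{C23}.
\end{example}

Our last result shows that complete monotonicity cannot be dropped from Theorem \ref{thm1}, even if both $X$ and $\phi$ are symmetric.

\begin{theorem}\label{thm4}
Let $X=(J,B)$ in $\R^2$, where $B$ is a standard Brownian motion and $J$ is an independent compound Poisson process of rate $r>0$. Suppose either that the jumps of $J$ are uniform on $\{-1,1\}$, or that they are standard Gaussian and $r$ is small enough. Then $m\mapsto\Lambda(m\lambda)/m$ is convex on $[0,\infty)$ for every $\lambda$. However, there exist an even convex Lipschitz $\phi$ and a point $x$ such that $P_{\phi,x}$ is not convex on the constant functions in $\mathcal M$.
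\end{theorem}

We do not know the exact set of L\'evy measures for which $(i)$ implies $(ii)$.

\section{Proofs}

Except in the proof of Theorem \ref{thm4}, the process $X$ has completely monotone jumps and $(I,K)$ is admissible. The letter $C$ denotes positive constants that may change from line to line.

We first reduce to compound Poisson processes. Write $\Sigma=\sum_k\sigma_k\sigma_k^T$ with finitely many nonzero vectors $\sigma_k$. Let $X^n$ be the process with mean $\mu$, no Gaussian part, and mixing measure
$$
\Pi_n=1_{\{|z|>1/n\}}\Pi+\frac{n^2}4\sum_k(\delta_{\sigma_k/n}+\delta_{-\sigma_k/n}).
$$
This measure is finite, it is symmetric if $\Pi$ is, and $\sup_n\int|z|^2\Pi_n(dz)<\infty$. There is $\eta\in(0,1)$ such that, for all large $n$,
\begin{align}\label{eta}
m\la\lambda,z\ra\leq1-\eta\quad\mbox{for }m\in I,\ \lambda\in K,\ z\in S\cup\operatorname{supp}\Pi_n.
\end{align}
The added atoms contribute $O(1/n)$ to \eqref{gam}, so the functions $\gamma_n$ associated with $\Pi_n$ converge to $\gamma$ uniformly on $I\times K$. The next two lemmas are routine and are proved in the appendix.

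\begin{lemma}\label{approx}
Let $\phi,\tilde\phi\in\mathcal C_K$ and let $a,\tilde a\in\mathcal M_I$ be step functions. Then $F_{\phi,a}(\cdot,t)$ is Lipschitz, its gradient lies in $K$ wherever it exists, and
$$
|F_{\phi,a}-\phi|\leq C,\qquad|F_{\phi,a}-F_{\tilde\phi,\tilde a}|\leq\|\phi-\tilde\phi\|_\infty+C\|a-\tilde a\|_1,
$$
where $C$ depends only on $X,I,K$. The same holds for $X^n$, uniformly in large $n$, and the functionals $P^n_{\phi,x}(a)$ of $X^n$ converge to $P_{\phi,x}(a)$.
\end{lemma}

We speak of the \emph{regular case} when the following three conditions hold. The process $X$ is compound Poisson, with no drift. The function $\phi\in\mathcal C_K$ is $C^2$ with bounded Hessian. The family $(a_\theta)_{0\leq\theta\leq1}$ consists of step functions in $\mathcal M_I$ on a common partition, with values that are smooth in $\theta$.

\begin{lemma}\label{reg}
In the regular case, $F_\theta:=F_{\phi,a_\theta}$ has first and second order derivatives in $(x,\theta)$ that are bounded and continuous in $(x,\theta,t)$. Away from the partition points,
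\begin{align}\label{ide}
\partial_tF_\theta(x,t)=\int\!\!\int_0^\infty\frac{e^{a_\theta(t)(F_\theta(x+yz,t)-F_\theta(x,t))}-1}{a_\theta(t)}\,e^{-y}dy\,\Pi(dz).
\end{align}
\end{lemma}

In the regular case, fix $\theta_0\in(0,1)$ and write $F=F_{\theta_0}$. Let $m=m(t)$, $b=b(t)$ and $c=c(t)$ be the values of $a_\theta(t)$, $\partial_\theta a_\theta(t)$ and $\partial_\theta^2a_\theta(t)$ at $\theta_0$. We want a lower bound for
$$
u(x,v,t)=\frac{d^2}{d\theta^2}F_\theta\bigl(x+(\theta-\theta_0)v,t\bigr)\Big|_{\theta=\theta_0},\qquad x,v\in\R^d.
$$
For $z\in S$ and $y\geq0$, and with $t$ suppressed, set
\begin{gather*}
\rho_z(x,y)=e^{m(F(x+yz)-F(x))-y},\qquad h_z(x)=\frac{\la\nabla F(x),z\ra}{1-m\la\nabla F(x),z\ra},\\
H_z(x)=\int_0^\infty\frac{e^{m(F(x+yz)-F(x))}-1}m\,e^{-y}dy.
\end{gather*}
Thus $h_z(x)$ is the value that $H_z(x)$ would take if $F$ were replaced by its tangent plane at $x$. By \eqref{eta}, $\rho_z\leq e^{-\eta y}$ and $-\partial_y\rho_z$ is a probability density in $y$. Finally, put $Q_z=(b^2h_z+c/2)H_z^2$ and
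\begin{align*}
R_z(x)&=Q_z(x)+\int_0^\infty Q_z(x+yz)\bigl(-\partial_y\rho_z(x,y)\bigr)dy,\\
\mathcal G\psi(x)&=\int\!\!\int_0^\infty\bigl(\psi(x+yz)-\psi(x)\bigr)\rho_z(x,y)\,dy\,\Pi(dz).
\end{align*}
Theorems \ref{thm1}, \ref{thm2} and \ref{thm3} correspond to three choices of $\psi$ in the following proposition.

\begin{proposition}\label{prop}
Consider the regular case.
\begin{itemize}
\item[$(i)$] Let $\psi(x,t)$ be bounded, continuous, and absolutely continuous in $t$. Suppose that $\psi(\cdot,0)=0$ and that, for every $x$ and almost every $t$,
\begin{align}\label{sub}
\partial_t\psi\leq\mathcal G\psi+\int R_z\,\Pi(dz).
\end{align}
Then $u(x,v,t)\geq\psi(x,t)$ for all $x,v,t$.
\item[$(ii)$] The function $F(\cdot,t)$ is convex and $H_z\geq h_z$. If $c=0$, then
\begin{align}\label{Rlow}
\int R_z\,\Pi(dz)\geq b^2\Bigl(\gamma(m,\nabla F)+\frac15\int(H_z-h_z)^3\,\Pi(dz)\Bigr).
\end{align}
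\end{itemize}
\end{proposition}

In the next three proofs we check convexity between two points $(x_0,a_0)$ and $(x_1,a_1)$, and we write $x_\theta=(1-\theta)x_0+\theta x_1$ and $v=x_1-x_0$. By Lemma \ref{approx}, we may take $a_0,a_1$ to be step functions on a common partition. We may also replace $\phi$ by a mollification, which lies in $\mathcal C_K$, has bounded Hessian and is uniformly close to $\phi$. The process $X^n$ is compound Poisson plus a drift. A drift $\beta$ only replaces $F(x,t)$ by $F(x+\beta t,t)$, so Proposition \ref{prop} applies to $X^n$ after a translation.

\begin{proof}[Proof of Theorem \ref{thm1}]
If $\phi=\la\lambda,\cdot\ra$ and $a\equiv m$, then $P_{\phi,x}(a)=\la\lambda,x\ra+\Lambda(m\lambda)/m$. So $(ii)$ implies $(i)$.

Assume $(i)$. Then $\gamma_n\geq-\varepsilon_n$ on $I\times K$ for some $\varepsilon_n\to0$. Take $a_\theta=(1-\theta)a_0+\theta a_1$, so that $b=a_1-a_0$ and $c=0$. By \eqref{Rlow}, the function $\psi=-\varepsilon_n\int_0^tb^2$ satisfies \eqref{sub} for $X^n$. Since $\theta_0$ is arbitrary,
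$$
\theta\mapsto P^n_{\phi,x_\theta}(a_\theta)+\frac{\varepsilon_n}2\|a_1-a_0\|_2^2\,\theta^2
$$
is convex on $[0,1]$. Letting $n\to\infty$ gives $(ii)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
After a translation, $\mu=0$, and then $X^n$ has no drift. Take $a_\theta$ as in the previous proof. We work with $X^n$ and with a mollification at distance at most one from $\phi$. The constants below do not depend on $n$, on the mollification, or on $a_0,a_1,\theta_0,x,t$.

Choose $z_0>0$ with $\Pi([z_0,\infty))>0$. Let $n>1/z_0$ and $z\in S\cap[z_0,\infty)$. The function $\phi$ has two supporting lines with slopes $\lambda_1<\lambda_2$, and $|F-\phi|\leq C$. Therefore
$$
D(y):=F(x+yz)+F(x-yz)-2F(x)\geq(\lambda_2-\lambda_1)z_0y-C(1+|x|).
$$
Also $D\geq0$, since $F$ is convex. By convexity and the mean value theorem,
$$
H_{\pm z}-h_{\pm z}\geq\int_0^\infty\bigl(F(x\pm yz)-F(x)\mp yz\,\partial_xF(x)\bigr)e^{-Cy}dy.
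$$
The sum of the two right-hand sides is $\int_0^\infty D(y)e^{-Cy}dy\geq C^{-1}e^{-C|x|}$. Symmetry gives $\gamma_n\geq0$, so \eqref{Rlow} provides $\delta_0,A_1>0$ such that
$$
\int R_z\,\Pi_n(dz)\geq\delta_0b^2\psi_0(x),\qquad\psi_0=e^{-A_1\ell},\quad\ell(x)=\sqrt{1+x^2}.
$$

Next we bound $\mathcal G\psi_0$. From $e^{-s}\geq1-s$ and $\ell''\leq1$,
$$
\psi_0(x+yz)-\psi_0(x)\geq-A_1\psi_0(x)\bigl(\ell'(x)yz+y^2z^2/2\bigr).
$$
Since $\Pi_n$ is symmetric, we may replace $\rho_z$ by $\rho_z-e^{-y}$ when integrating the term $\ell'(x)yz$. We have $|\rho_z-e^{-y}|\leq Cy|z|e^{-\eta y}$ and $\sup_n\int z^2\Pi_n(dz)<\infty$. Hence $\mathcal G\psi_0\geq-A_2\psi_0$ for a constant $A_2>0$. It follows that
$$
\psi(x,t)=\delta_0e^{-A_2t}\psi_0(x)\int_0^tb^2
$$
satisfies \eqref{sub}. Thus $u(x,0,1)\geq2\delta\|a_1-a_0\|_2^2$ with $2\delta=\delta_0e^{-A_2}\psi_0(x)$. This is the claim for the approximations, and it passes to the limit because $\delta$ does not depend on them.
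\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
For large $n$, the process $X^n$ satisfies the assumptions with $L_n=L+C/n$. Let $a^n_\theta$ be the path from $a_0$ to $a_1$ along which $a^n_\theta/(1+L_na^n_\theta)$ is affine. Differentiating twice gives $c=2L_nb^2/(1+L_nm)$. With $k=\la\nabla F,z\ra$, we get
$$
b^2h_z+\frac c2=\frac{b^2(k+L_n)}{(1-mk)(1+L_nm)}\geq0.
$$
So $R_z\geq0$, and $\psi=0$ satisfies \eqref{sub}. Hence $\theta\mapsto P^n_{\phi,x_\theta}(a^n_\theta)$ is convex. The paths $a^n_\theta$ converge uniformly to the corresponding path for $L$, and Lemma \ref{approx} lets us pass to the limit.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Choose $\phi_j\uparrow\phi$, where $\phi_j$ is a maximum of finitely many supporting affine functions of $\phi$. Let $K_j$ be the convex hull of their slopes. If $\e\exp m_0\phi(Y)<\infty$, then $\e\exp m_0\la\lambda,Y\ra<\infty$ for each of these slopes $\lambda$. This is equivalent to $\int_{|y|>1}e^{m_0\la\lambda,y\ra}\nu(dy)<\infty$ by \cite[Theorem 25.17]{Sa}, so $m_0\la\lambda,z\ra\leq1$ on $S$. Hence $([0,m_1],K_j)$ is admissible for $0<m_1<m_0$. Theorem \ref{thm1} and monotone convergence give convexity on $(0,m_0)$, and dominated convergence adds the endpoint.

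For the second claim, $([0,m_1],K_j)$ is always admissible for small $m_1$. The second derivative of \eqref{one} at zero, for the function $\phi_j$, is one third of the third central moment of $\phi_j(Y)$. This moment is therefore nonnegative. Since $\phi_1\leq\phi_j\leq\phi$, we have $\phi_j(Y)\to\phi(Y)$ in $L^3$.
\end{proof}

We turn to Proposition \ref{prop}. Proving convexity by a maximum principle is a classical idea for local equations \cite{K,ALL}. The difficulty in \eqref{ide} is that $(e^{mp}-1)/m$ is not jointly convex in $(m,p)$. The following identity shows that, against the weight $e^{-y}$, all terms containing $\partial_\theta p$ can be absorbed into the Hessian of $p$, evaluated in a suitable direction $(w,1)$. Primes denote derivatives in $y$ and dots denote derivatives in $\theta$. Unmarked integrals are over $y\in[0,\infty)$.

\begin{lemma}\label{key}
Let $m(\theta)$ and $p(y,\theta)$ be $C^2$ for $y\geq0$ and $\theta$ near $\theta_0$. Suppose that the first and second order derivatives of $p$ are bounded, $p(0,\theta)=0$, and $\Delta:=1-mp'\geq\eta>0$. Define
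$$
\rho=e^{mp-y},\qquad h=\frac{p'}\Delta,\qquad H(y)=\int_0^\infty\frac{e^{m(p(y+s)-p(y))}-1}m\,e^{-s}ds,
$$
and use the subscript $0$ for values at $y=0$. Let $b=\dot m$, $c=\ddot m$ and $w=(m\dot p+bp+bH)/\Delta$. Then at $\theta_0$,
\begin{align}\label{id}
\ddot H_0=\int\bigl(\ddot p+2w\dot p'+w^2p''\bigr)\rho+R,
\end{align}
where
$$
R=\Bigl(b^2h_0+\frac c2\Bigr)H_0^2+\int\Bigl(b^2h+\frac c2\Bigr)H^2\Delta\rho.
$$
If $p(\cdot,\theta_0)$ is convex, then $H\geq h$. If in addition $c=0$, then
\begin{align}\label{low}
R\geq b^2\Bigl(2h_0^3+\frac15(H_0-h_0)^3\Bigr).
\end{align}
\end{lemma}

\begin{proof}
Both sides of \eqref{id} vary continuously when a small constant is added to $m(\cdot)$, so we may assume $m(\theta_0)\neq0$ in proving it. Integration by parts gives $\rho(y)H(y)=\int_y^\infty\rho p'$. Thus $H$ is bounded and
\begin{align}\label{ode}
\rho'=-\Delta\rho,\qquad H'=\Delta H-p'=\Delta(H-h).
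\end{align}
As $\rho\leq e^{-\eta y}$, there are no boundary terms at infinity below. Put $N=\int\rho Hp'$. By \eqref{ode}, $(\rho(1+mH))'=-\rho$ and $(\rho H^2)'=\rho(\Delta H^2-2Hp')$. Therefore
\begin{align}\label{N}
\int\rho p=\int\rho(1+mH)p'=H_0+mN,\qquad2N=H_0^2+\int H^2\Delta\rho.
\end{align}
Let $\chi=m\dot p+bp$. Differentiating $1+mH_0=\int\rho$ in $\theta$ gives
\begin{align*}
bH_0+m\dot H_0&=\int\rho\chi,\\
cH_0+2b\dot H_0+m\ddot H_0&=\int\rho\,(\chi^2+m\ddot p+2b\dot p+cp).
\end{align*}
By \eqref{N}, the first line reads $\dot H_0=\int\rho\dot p+bN$. The second then becomes
\begin{align}\label{second}
m\ddot H_0=\int\rho\,(\chi^2+m\ddot p)-2b^2N+cmN.
\end{align}

We now eliminate $\chi^2$. Let $Z=\Delta w=\chi+bH$. Then $Z_0=bH_0$, $Z'=m\dot p'+b\Delta H$ and $\Delta'=-mp''$. Hence
\begin{align*}
\Bigl(\frac{\rho Z^2}\Delta\Bigr)'&=\rho\bigl(m(2w\dot p'+w^2p'')+2bZH-Z^2\bigr)\\
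&=\rho\bigl(m(2w\dot p'+w^2p'')+b^2H^2-\chi^2\bigr),
\end{align*}
and integration yields
$$
\int\rho\chi^2=m\int\rho\,(2w\dot p'+w^2p'')+b^2\Bigl(\frac{H_0^2}{\Delta_0}+\int\rho H^2\Bigr).
$$
Since $1/\Delta-1=mh$, the second formula in \eqref{N} shows that
$$
\frac{H_0^2}{\Delta_0}+\int\rho H^2-2N=m\Bigl(h_0H_0^2+\int hH^2\Delta\rho\Bigr).
$$
Insert the last two displays into \eqref{second}, divide by $m$, and use \eqref{N} for the term $cN$. This proves \eqref{id}.

Suppose that $p$ is convex in $y$. Then $p(y+s)-p(y)\geq sp'(y)$. Since $(e^{mr}-1)/m$ increases in $r$, we get $H\geq h$. By \eqref{ode}, $(\rho H^3)'=(2(H-h)-h)H^2\Delta\rho$, so
$$
\int hH^2\Delta\rho=H_0^3+2\int(H-h)H^2\Delta\rho\geq H_0^3.
$$
For $c=0$ this gives $R\geq b^2(H_0^3+h_0H_0^2)$. Finally,
$$
H_0^3+h_0H_0^2=2h_0^3+(H_0-h_0)\bigl((H_0+h_0)^2+h_0^2\bigr),
$$
and $(H_0-h_0)^2\leq5((H_0+h_0)^2+h_0^2)$ by the Cauchy-Schwarz inequality. This proves \eqref{low}.
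\end{proof}

Because of $w$, the direction $v$ changes at each jump. We therefore need a maximum principle in the pair $(x,v)$.

\begin{lemma}[Maximum principle]\label{max}
Consider the regular case. Let $w=w(x,v,t,y,z)$ be measurable with $|w|\leq C(1+|v|)(1+y)$, and set
$$
\mathcal AU(x,v,t)=\int\!\!\int_0^\infty\bigl(U(x+yz,v+wz,t)-U(x,v,t)\bigr)\rho_z(x,y)\,dy\,\Pi(dz).
$$
Let $U$ be continuous on $\R^d\times\R^d\times[0,1]$ and absolutely continuous in $t$, with $|U|\leq C(1+|v|^2)$. If $U(\cdot,\cdot,0)\geq0$ and $\partial_tU\geq\mathcal AU$ for every $(x,v)$ and almost every $t$, then $U\geq0$.
\end{lemma}

\begin{proof}
Let $D(t)=\sup_{x,v}\max(-U(x,v,t),0)/(1+|v|^2)$. This function is bounded and lower semicontinuous. The total rate $r(x,t)=\int\!\int\rho_z\,dy\,\Pi(dz)$ is nonnegative and bounded. Since $\Pi$ is finite with compact support and $\rho_z\leq e^{-\eta y}$,
$$
\partial_tU+rU\geq-D(t)\int\!\!\int_0^\infty(1+|v+wz|^2)\rho_z\,dy\,\Pi(dz)\geq-CD(t)(1+|v|^2).
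$$
Integrating in $t$ for fixed $(x,v)$ gives $U(x,v,t)\geq-C(1+|v|^2)\int_0^tD$. Hence $D(t)\leq C\int_0^tD$, and $D=0$ by Gronwall's lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Fix $x,v,t,z$. Apply Lemma \ref{key} to $m(\theta)=a_\theta(t)$ and $p(y,\theta)=g(y,\theta)-g(0,\theta)$, where
$$
g(y,\theta)=F_\theta\bigl(x+(\theta-\theta_0)v+yz,t\bigr).
$$
Its assumptions hold by \eqref{eta} and Lemmas \ref{approx} and \ref{reg}. At $\theta_0$ we have $\rho=\rho_z(x,y)$, $h=h_z(x+yz)$, $H=H_z(x+yz)$ and $R=R_z(x)$. By the chain rule,
$$
\ddot g+2w\dot g'+w^2g''=u(x+yz,v+wz,t),\qquad\ddot g(0,\theta_0)=u(x,v,t).
$$
Consequently
$$
\ddot p+2w\dot p'+w^2p''=u(x+yz,v+wz,t)-u(x,v,t).
$$
Moreover $|\dot p|\leq C(1+|v|)$, $|p|\leq Cy$ and $|H|\leq C$, so $w$ obeys the bound in Lemma \ref{max}. Now integrate \eqref{ide} in time and differentiate twice in $\theta$ along $x+(\theta-\theta_0)v$. Dominated convergence and \eqref{id} show that $u$ is absolutely continuous in $t$ and
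$$
\partial_tu=\mathcal Au+\int R_z\,\Pi(dz).
$$
Also $u(x,v,0)=\la v,\nabla^2\phi(x)v\ra\geq0$, and $|u|\leq C(1+|v|^2)$ by Lemma \ref{reg}. As $\psi$ does not depend on $v$, we have $\mathcal A\psi=\mathcal G\psi$. Lemma \ref{max} applied to $U=u-\psi$ proves $(i)$.

For $(ii)$, first apply $(i)$ with $\psi=0$ to the constant family $a_\theta\equiv a_{\theta_0}$, for which $R_z=0$. This gives $\la v,\nabla^2F(x,t)v\ra\geq0$, so $F(\cdot,t)$ is convex. Return to the original family. The function $p(\cdot,\theta_0)$ is now known to be convex, so Lemma \ref{key} gives $H_z\geq h_z$. Integrating \eqref{low} against $\Pi$ gives \eqref{Rlow}.
\end{proof}

It remains to construct the counterexamples. The Brownian coordinate will serve to translate $J$ by an amount proportional to $m$.

\begin{proof}[Proof of Theorem \ref{thm4}]
In both cases $\Lambda(m\lambda)/m$ is a power series in $m$ with nonnegative coefficients. This proves the first claim.

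On $(0,1)$, the law of $J_1$ has a smooth density $f$, which is zero for jumps of size $\pm1$. Hence
$$
G(m,s)=\frac1m\log\e\exp m(J_1-s)_+
$$
is smooth on $\R\times(0,1)$. Its expansion at $m=0$ begins with $\kappa_1+m\kappa_2/2+m^2\kappa_3/6$, where $\kappa_j(s)$ is the $j$-th cumulant of $(J_1-s)_+$. Direct differentiation gives $\kappa_1''=f$ and $\kappa_2'=-2\p(J_1\leq s)\e(J_1-s)_+$. Thus
$$
\det\nabla^2G(0,s)=\frac13f(s)\kappa_3(s)-\bigl(\p(J_1\leq s)\,\e(J_1-s)_+\bigr)^2.
$$
For jumps of size $\pm1$, this is negative. For Gaussian jumps, let $s\downarrow0$. As $r\to0$, the limits of $f$, $\kappa_3$ and $\e(J_1-s)_+$ are asymptotic to $r/\sqrt{2\pi}$, $2r/\sqrt{2\pi}$ and $r/\sqrt{2\pi}$, while $\p(J_1\leq0)\to1$. The limit of the determinant is then $-r^2/(6\pi)+o(r^2)$, which is negative for small $r$. In either case, there exist $s_0\in(0,1)$ and $k\neq0$ such that $m\mapsto G(m,s_0+km)$ has a negative second derivative at zero. In particular, it is not convex on $[0,1]$.

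For $\varepsilon>0$, consider the convex Lipschitz function
$$
\varphi(x_1,x_2)=(x_1-s_0-\varepsilon x_2)_++kx_2/\varepsilon.
$$
Shifting the Gaussian variable $B_1$ by $mk/\varepsilon$ gives
$$
T_{m,1}\varphi(0)=\frac{mk^2}{2\varepsilon^2}+\frac1m\log\e\exp m(J_1-s_0-km-\varepsilon B_1)_+.
$$
The first term is linear in $m$, and the second tends to $G(m,s_0+km)$ as $\varepsilon\to0$. So we can fix $\varepsilon<\sqrt{|k|}$ such that $T_{m,1}\varphi(0)$ is not convex in $m\in[0,1]$.

To obtain an even function, let $e=(0,k/|k|)$ and
$$
\phi_M(x)=\max\bigl(\varphi(x-Me),\varphi(-x-Me)\bigr).
$$
The slope of $\varphi$ in the direction $e$ is at least $|k|/\varepsilon-\varepsilon>0$. Hence $\phi_M(Me+x)$ decreases to $\varphi(x)$ as $M\to\infty$, and $T_{m,1}\phi_M(Me)\to T_{m,1}\varphi(0)$. We take $\phi=\phi_M$ and $x=Me$ with $M$ large.
\end{proof}

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{approx}]
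We may enlarge $I$ so that $0\in I$, since this preserves admissibility. Let $\mathcal L_K$ be the set of functions $f$ with
$$
f(x+y)-f(x)\leq\max_{\lambda\in K}\la\lambda,y\ra\quad\mbox{for all }x,y.
$$
It contains $\mathcal C_K$. Its members are Lipschitz with gradients in $K$, and each increment $f(x+y)-f(x)$ equals $\la\lambda,y\ra$ for some $\lambda\in K$.

The compact set $IK=\{m\lambda:m\in I,\lambda\in K\}$ lies in the open set $O=\{\lambda:\la\lambda,z\ra<1\mbox{ on }S\}$. Covering it by small cubes, we find $\varepsilon>0$ and finitely many $\lambda_j\in O$ whose convex hull contains the closed $\varepsilon$-neighborhood of $IK$. For $f\in\mathcal L_K$ and $m\in I$, it follows that
\begin{align}\label{dom}
e^{m(f(x+y)-f(x))}\leq e^{-\varepsilon|y|}W(y),\qquad W(y)=\sum_je^{\la\lambda_j,y\ra}.
\end{align}
Differentiating $\e e^{\la\lambda,X_t\ra}=e^{t\Lambda(\lambda)}$ twice in $\lambda$, we have for $t\leq1$,
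\begin{align}\label{mom}
\e W(X_t)\leq C,\qquad\e|X_t|^2W(X_t)\leq Ct.
\end{align}
In particular, $T_{m,t}f$ is finite. The operator $T_{m,t}$ is monotone and commutes with translations and with adding constants. It therefore preserves $\mathcal L_K$ and does not increase uniform distances.

With $\xi=f(x+X_t)-f(x)$, we have
\begin{align}\label{rep}
T_{m,t}f(x)=f(x)+\int_0^1\frac{\e\,\xi e^{sm\xi}}{\e\,e^{sm\xi}}\,ds.
\end{align}
The denominator is at least $e^{-C}$ by Jensen's inequality. The derivative of the integrand in $m$ is $s$ times the variance of $\xi$ under the tilted measure, which is at most $Ct$ by \eqref{dom} and \eqref{mom}. Hence $|T_{m,t}f-T_{\tilde m,t}f|\leq Ct|m-\tilde m|$. Summing over a common partition gives the second estimate of the lemma. The first follows by taking $\tilde a=0$, since $F_{\phi,0}(x,t)=\e\phi(x+X_t)$.

By \eqref{Lam}, the exponents $\Lambda_n$ of $X^n$ converge to $\Lambda$ locally uniformly on $O$, together with their first two derivatives. So \eqref{mom} and its consequences hold uniformly in large $n$, and $X^n_t\to X_t$ in law. Suppose that $f_n\in\mathcal L_K$ converge to $f$ pointwise, and hence locally uniformly. The factor $e^{-\varepsilon|y|}$ in \eqref{dom} gives uniform integrability, so the operators $T^n$ of $X^n$ satisfy $T^n_{m,t}f_n\to T_{m,t}f$ pointwise. Induction over the steps gives $P^n_{\phi,x}(a)\to P_{\phi,x}(a)$.
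\end{proof}

\begin{proof}[Proof of Lemma \ref{reg}]
We use induction over the steps. Suppose that $f(\cdot,\theta)\in\mathcal L_K$ and that $f$ has bounded continuous derivatives of orders one and two in $(x,\theta)$. Then $\xi=f(x+X_t,\theta)-f(x,\theta)$ has bounded derivatives of these orders, and $|\xi|\leq C|X_t|$. Take $m=m(\theta)$ in \eqref{rep}. By \eqref{dom}, the variables $\xi e^{sm\xi}$ and $e^{sm\xi}$ and their first two derivatives in $(x,\theta)$ are bounded by
$$
C(1+|X_t|)^3e^{-\varepsilon|X_t|}W(X_t).
$$
The denominator in \eqref{rep} is bounded below. Hence $T_{m(\theta),t}f(\cdot,\theta)(x)$ has bounded derivatives of orders one and two. They are continuous in $(x,\theta,t)$, by uniform integrability and the continuity in law of $X_t$.

For a compound Poisson process, $\e g(x+X_t)=e^{-t\nu(\R^d)}\sum_{j\geq0}\frac{t^j}{j!}\int g(x+y)\nu^{*j}(dy)$. If $|g|\leq CW$, this series may be differentiated term by term, which gives
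$$
\partial_t\e g(x+X_t)=\int\bigl(\e g(x+y+X_t)-\e g(x+X_t)\bigr)\nu(dy).
$$
Take $g=e^{mf}$, or $g=f$ if $m=0$, and use \eqref{cm}. This proves \eqref{ide}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ALL} O. Alvarez, J.-M. Lasry and P.-L. Lions. Convex viscosity solutions and state constraints. {\it J. Math. Pures Appl.} 76 (1997), 265--288.

\bibitem{AC} A. Auffinger and W.-K. Chen. The Parisi formula has a unique minimizer. {\it Comm. Math. Phys.} 335 (2015), 1429--1444.

\bibitem{BMS} O. E. Barndorff-Nielsen, M. Maejima and K. Sato. Some classes of multivariate infinitely divisible distributions admitting stochastic integral representations. {\it Bernoulli} 12 (2006), 1--33.

\bibitem{HB} H.-B. Chen. Parisi PDE and convexity for vector spins. arXiv:2311.10446.

\bibitem{CIM} H.-B. Chen, V. Issa and J.-C. Mourrat. Free energy of non-convex multi-species spin glasses with centered Ising spins. arXiv:2606.16636.

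\bibitem{C13} W.-K. Chen. Partial results on the convexity of the Parisi functional with PDE approach. arXiv:1308.6559.

\bibitem{C23} W.-K. Chen. A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. arXiv:2311.08351.

\bibitem{G} F. Guerra. Broken replica symmetry bounds in the mean field spin glass model. {\it Comm. Math. Phys.} 233 (2003), 1--12.

\bibitem{Ho} F.-H. Ho. A concavity theorem for the Parisi PDE. arXiv:2606.15432.

\bibitem{K} N. J. Korevaar. Convex solutions to nonlinear elliptic and parabolic boundary value problems. {\it Indiana Univ. Math. J.} 32 (1983), 603--614.

\bibitem{P} D. Panchenko. A question about Parisi functional. arXiv:math/0412463.

\bibitem{PV} G. Paouris and P. Valettas. A Gaussian small deviation inequality for convex functions. {\it Ann. Probab.} 46 (2018), 1441--1454.

\bibitem{Ro} L. C. G. Rogers. Wiener-Hopf factorization of diffusions and L\'evy processes. {\it Proc. London Math. Soc.} 47 (1983), 177--191.

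\bibitem{Sa} K. Sato. {\it L\'evy Processes and Infinitely Divisible Distributions.} Cambridge University Press, 1999.

\bibitem{SK} D. Sherrington and S. Kirkpatrick. Solvable model of a spin-glass. {\it Phys. Rev. Lett.} 35 (1975), 1792--1796.

\bibitem{T} M. Talagrand. The Parisi formula. {\it Ann. of Math.} 163 (2006), 221--263.

\end{thebibliography}

\end{document}
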